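# Among Random Dot Product Graphs, Only Block Models Have Finite-Dimensional Random Walk Node Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Sussman, and Ishwar showed that the ergodic skip-gram objective, minimized over all positive semidefinite Gram matrices, has a rank-one solution on the expected graph of a balanced two-community block model. We ask which other low-rank network models lead this objective to select a finite dimension. For random dot product graphs with edge probabilities of a common order, the answer is exactly the degree-corrected block models. In every other such model, and in every dimension $d$, all second-order stationary embeddings use all $d$ coordinates at a non-vanishing scale. This holds for expected graphs and for random graphs of any diverging degree. The proof continues the optimality conditions to a complex analytic set and finds a contradiction at infinity. We also solve the semidefinite problem in closed form for symmetric mixed memberships, where the Grammian is an entrywise inverse hyperbolic tangent. On the expected two-community mixed-membership graph the optimal rank is $(c+o(1))\ln n$, with $c$ given by elliptic integrals. With $s$ latent dimensions it is $\Theta((\ln n)^s)$.

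## 1 Introduction

Anyone who embeds a network in Euclidean space must choose a dimension. It is therefore useful to know whether a network model and an embedding method together determine a dimension beyond which further coordinates are useless.

**Spectral embeddings** have such a dimension whenever the matrix of edge probabilities has bounded rank. Much of the statistical theory of random dot product graphs rests on this fact [11].

**Random walk embeddings** [2]–[4] fit inner products to co-occurrence counts through a logistic loss. Without constraints, the best fit is an entrywise logarithm of the counts [5], [6], which typically has full rank. When each node has a single vector, however, the fitted matrix must be positive semidefinite, and this constraint can remove nearly all of the spectrum. Lin, Sussman, and Ishwar [1, Theorem 3] proved that it lowers the rank from $n$ to $1$ on the expected graph of a balanced two-community Stochastic Block Model (SBM). Their two-dimensional embeddings of dense random graphs accordingly concentrate near a line.

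That model is special in two ways: it has low rank, and it has finitely many node types. Which of these causes the collapse? If low rank were enough, random walk embeddings would have a natural dimension in the same models as spectral embeddings. We show that finitely many types are necessary.

**Contributions:** We prove that if a single coordinate of the embedding of a finite-rank model collapses, then the whole embedding converges to finitely many points (Theorem 1). This gives a converse to the collapse in [1]: among random dot product graphs, the optimal dimension is bounded only for degree-corrected block models (Theorem 2). For symmetric mixed memberships, we find the optimal Grammian explicitly (Proposition 1) and determine the growth of its rank (Theorem 3).

**Paper organization:** Section 2 reviews earlier work and defines the objective and the models. Section 3 states the results and explains the main ideas. Section 4 works through examples, and Section 5 concludes. Proofs are in Appendix A.

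**Notation:** $\mathbb S^n_+$ is the cone of real positive semidefinite (PSD) matrices, and $\sigma(t):=\ln(1+e^{-t})$. For a matrix $M$, $\|M\|_F$ is the Frobenius norm, $\|M\|_{\max}$ is the largest absolute entry, and $\|M\|_\square:=\max\{x^\top My:\|x\|_\infty,\|y\|_\infty\le1\}$. Euclidean and Hilbert norms of vectors are written $|\cdot|$. Positive constants $c,C$ do not depend on $n$ and may change between lines.

## 2 Background and related work

### 2.1 The dimension of random walk node embeddings

Davison and Austern [7] proved that Gram matrices of subsampled embeddings of graphon models converge to the minimizer of a population loss over PSD kernels. Their guarantees may require a growing dimension. Davison [8] showed that the limit has finite rank for block models, and also for a squared loss with a positive $\ell_2$ penalty. His convergence theorems for the embedding vectors themselves assume a finite-rank limit.

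Davison, Morgan, and Ward [9] analyzed node2vec on degree-corrected block models. Chuang and Chaintreau [10] described the optimality conditions and bounded the rank for block models under uniform vertex sampling. To our knowledge, no earlier work decides whether the PSD-constrained logistic solution has finite rank for low-rank models other than block models, apart from cases where it vanishes or the constraint is inactive.

### 2.2 ErgoVEC: the ergodic skip-gram objective

We use the formulation of [1]. Let $A$ be the adjacency matrix of a connected weighted graph, with loops allowed. Let $D$ be its degree matrix, $W:=D^{-1}A$, and $\pi$ the stationary distribution.

Fix a negative sampling rate $k\ge1$ and walk-distance weights $\alpha_v\ge0$ with $\alpha_1>0$, scaled so that $\sum_{v\ge1}\alpha_v=1$. Put $\phi(t):=\sum_v\alpha_vt^v$. A window of size $w$ corresponds to $\alpha_1=\dots=\alpha_w=1/w$. The ergodic counts and the objective are

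$$
\bar n^+_{ij}:=\pi_i\,\phi(W)_{ij},\qquad \bar n^-_{ij}:=k\pi_i\pi_j,\qquad
f(X):=\sum_{i,j}\big[\bar n^+_{ij}\sigma(X_{ij})+\bar n^-_{ij}\sigma(-X_{ij})\big].
$$

ErgoVEC in dimension $d$ minimizes $f(UU^\top)$ over $U\in\mathbb R^{n\times d}$, whose rows $u_i$ are the embedding vectors. We call $U$ *second-order stationary* if the gradient in $U$ vanishes and the Hessian is PSD. Every local minimizer is of this kind.

Since $f$ is strictly convex and $f(X)\ge k\sum_i\pi_i^2X_{ii}$, it has a unique minimizer $X^*$ over $\mathbb S^n_+$. The rank of $X^*$ is the dimension that the objective selects when none is imposed. We have

$$
[\nabla f(X)]_{ij}=\bar n^-_{ij}-\frac{\bar n^+_{ij}+\bar n^-_{ij}}{1+e^{X_{ij}}},\tag{1}
$$

and $X^*$ is characterized by

$$
X^*\succeq0,\qquad \nabla f(X^*)\succeq0,\qquad \nabla f(X^*)X^*=0.\tag{2}
$$

### 2.3 Finite-rank network models

**Definition 1 (Finite-rank model).** A finite-rank model consists of a compact metric space $\Omega$, a probability measure $\mu$ with support $\Omega$, and a continuous symmetric kernel $\kappa:\Omega^2\to(0,1]$ of finite rank.

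Let $\theta(z):=\int\kappa(z,z')\,d\mu(z')$, $\bar\theta:=\int\theta\,d\mu$, and $d\bar\mu:=\theta\,d\mu/\bar\theta$. The spectral theorem gives

$$
\frac{\bar\theta\,\kappa(z,z')}{\theta(z)\theta(z')}=1+\sum_{l=1}^r\lambda_l\psi_l(z)\psi_l(z'),\tag{3}
$$

where $0<|\lambda_l|<1$ and the continuous functions $1,\psi_1,\dots,\psi_r$ are orthonormal in $L^2(\bar\mu)$. Define

$$
K(z,z'):=1+\sum_{l=1}^r\phi(\lambda_l)\psi_l(z)\psi_l(z').
$$

Each value of $K$ is an average of values of (3), so $K$ is bounded away from zero.

The model is a *block model* if $\psi=(\psi_1,\dots,\psi_r)$ takes finitely many values. By (3), these are the degree-corrected SBMs, and the blocks are the level sets of $\psi$. The model is *assortative* if $\phi(\lambda_l)>0$ for all $l$. Random dot product graphs, for which $\kappa$ is PSD, are assortative for every choice of weights.

**Definition 2 (Graphs that follow a model).** Connected weighted graphs with $n$ nodes, $n\to\infty$, follow the model if there are positions $z_1,\dots,z_n\in\Omega$, which may depend on $n$, and scales $\rho_n>0$ such that

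$$
\frac1n\sum_i\delta_{z_i}\to\mu\ \text{ weakly},\qquad \big\|A-\rho_n[\kappa(z_i,z_j)]\big\|_\square=o(\rho_nn^2).
$$

One example is the *expected graph*, with $A_{ij}=\kappa(z_i,z_j)$ for $i\ne j$ and $A_{ii}=0$, as in [1].

Another is the random graph with independent edges of probabilities $\rho_n\kappa(z_i,z_j)$, where $n\rho_n\to\infty$, smoothed as in [1] by adding $1/(10n)$ to all entries. It follows the model almost surely. Indeed, for each of the $4^n$ pairs of sign vectors, Bernstein's inequality bounds the probability of a deviation $\epsilon\rho_nn^2$ by $2e^{-c\epsilon^2\rho_nn^2}$. Both the linear and the logarithmic degree regimes are thus covered.

## 3 Analytical framework and results

Conditions (2) have no explicit solution in general. They include an inequality, and the slack $\nabla f(X^*)$ can absorb arbitrarily many eigenvalues, so comparing ranks gives no information. We proceed in three stages.

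1. *Rigidity.* We show that a PSD slack is incompatible with an infinite bounded set of finite-dimensional embedding vectors (Section 3.1).
2. *Large-graph limits.* We show that a collapsing coordinate produces such a slack (Section 3.2).
3. *Symmetry.* For symmetric memberships we write down the slack and use it to count dimensions (Section 3.3).

### 3.1 Rigidity of the optimality conditions

**Lemma 1 (Rigidity).** *Let $S\subset\mathbb R^d$ be bounded, and let $\Gamma$ be a real PSD kernel on $S$ with $\Gamma(s,s)<1$ for all $s$. If the kernel*

$$
Q(s,t):=\big(1-\Gamma(s,t)\big)\big(1+e^{s\cdot t}\big)
$$

*has finite rank, then $S$ is finite.*

No regularity of $S$ or $\Gamma$ is assumed. The kernel $Q$ may be indefinite, and $\Gamma$ may have infinite rank.

The proof is in Appendix A.1. Positivity forces $\Gamma$ and $Q$ to extend meromorphically to $\mathbb C^d$. If $S$ is infinite, the identity defining $Q$ then persists on an unbounded analytic set. When one argument tends to infinity in this set, the normalized sections of $Q$ stay in a compact family, while those of the exponential do not.

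Analytic continuation of kernel identities goes back to Calabi [14]. In operator theory, $1/(1-\Gamma)$ is called a complete Nevanlinna–Pick kernel, and kernels with such a factor are studied in [15]. We have not found Lemma 1 in that literature.

### 3.2 Embeddings of finite-rank models

For an embedding $U_n$ of the $n$-th graph, let

$$
\Sigma_n:=\sum_i\pi_iu_iu_i^\top,\qquad \eta_n:=\sum_i\pi_i\delta_{(z_i,u_i)}.
$$

**Theorem 1 (A collapsing coordinate forces finitely many clusters).** *Consider graphs that follow a finite-rank model, and fix $d$. Suppose that along a subsequence one of the following holds.*

*(a) The $U_n$ are second-order stationary and $\lambda_{\min}(\Sigma_n)\to0$.*

*(b) The $U_n$ are global minimizers and $\sum_i\pi_i\min(1,|e_n\cdot u_i|)\to0$ for some unit vectors $e_n$.*

*Then, along a further subsequence, $\eta_n$ converges weakly to the law of $(z,\bar u(z))$ with $z\sim\bar\mu$, where $\bar u:\Omega\to\mathbb R^d$ is continuous and takes finitely many values. Moreover:*

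1. *If the model is assortative, it is a block model.*
2. *If $\Omega$ is connected, then $\phi(\lambda_l)\le0$ for every $l$.*

The proof is in Appendix A.2. It uses an approximate form of the principle that a rank-deficient second-order stationary point solves the underlying convex problem [13]. The limit therefore minimizes a population loss of the type introduced in [7], and Lemma 1 applies to its slack.

Call a weak subsequential limit of $\sum_i\pi_i\delta_{u_i}$, for global minimizers $U_n$, a *limit law*. The proof of Theorem 1 shows that these measures are tight.

**Theorem 2 (Dimension dichotomy).** *Consider graphs that follow an assortative finite-rank model.*

1. *If it is a block model with $m$ blocks, then in every dimension each limit law is supported on at most $m$ points. On the expected graphs, $\operatorname{rank}X^*=O(1)$.*
2. *If it is not a block model, then $\operatorname{rank}X^*\to\infty$. For every $d$, the support of each limit law spans $\mathbb R^d$, and every sequence of second-order stationary points satisfies $\liminf_n\lambda_{\min}(\Sigma_n)>0$.*

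The proof is in Appendix A.3. The statement about limit laws shows that every coordinate is used by a positive fraction of the nodes, and not just by outliers.

### 3.3 Embeddings of expected mixed-membership graphs

When every node has a mirror image, the semidefinite problem can be solved exactly.

**Proposition 1 (Closed-form Grammian).** *Suppose that $\phi(W)$ has nonnegative eigenvalues and that an involution $i\mapsto i'$ of the nodes satisfies $\pi_{i'}=\pi_i$ and $W_{ij}+W_{i'j}=2\pi_j$ for all $i,j$. Let $M_{ij}:=\phi(W)_{ij}/\pi_j-1$. Then*

$$
X^*_{ij}=2\operatorname{artanh}\frac{M_{ij}}{k+1},\qquad
[\nabla f(X^*)]_{ij}=\pi_i\pi_j\left[\frac{k-1}2+\frac{M_{ij}^2}{2(k+1)}\right].\tag{4}
$$

The proof is in Appendix A.4.

Now give a node the membership proportions $(1\pm x)/2$ in two communities [12], with within- and cross-community edge probabilities $a>b>0$. The edge kernel is then proportional to $1+\lambda xy$, where $\lambda=(a-b)/(a+b)$. The model of [1] is the case $x=\pm1$.

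Proposition 1 applies to symmetrically placed memberships if loops are kept. The expected graph has no loops, and their removal acts as a small trace penalty that determines the rank.

**Theorem 3 (Growth of the optimal dimension).** *Fix $\lambda\in(0,1)$, and let $X^*$ be the solution for the expected graph.*

1. *Let $\Omega=[-1,1]$ and $\kappa(x,y)=(1+\lambda xy)/2$. Let $\mu$ have an even density bounded away from zero, with second moment $m_2$, and place node $i$ at its $(i-\frac12)/n$ quantile $x_i$. Put*

$$
\gamma:=\frac{\phi(\lambda m_2)}{(k+1)m_2},\qquad
\ln R:=\frac\pi2\,\frac{\mathcal K(\sqrt{1-\gamma^2})}{\mathcal K(\gamma)},\qquad
\mathcal K(t):=\int_0^{\pi/2}\frac{d\varphi}{\sqrt{1-t^2\sin^2\varphi}}.
$$

*Then $\big\|X^*-[2\operatorname{artanh}(\gamma x_ix_j)]\big\|_F=O(\ln n)$, and*

$$
\operatorname{rank}X^*=(1+o(1))\,\frac{\ln n}{2\ln R}.
$$

2. *Let $\Omega=[-1,1]^s$ with the uniform measure and $\kappa(x,y)=(1+\lambda\,x\cdot y/s)/2$. Place the $n=N^s$ nodes at the cell centers of the regular grid. Then $\operatorname{rank}X^*=\Theta((\ln n)^s)$.*

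The proof is in Appendix A.5. An approximation of $X^*$ only bounds its rank from below. For the matching upper bound, we construct an approximate slack that is uniformly positive outside a subspace of the claimed dimension.

## 4 Node embedding geometry beyond block models

### 4.1 Mixed memberships

For the two-community graph with loops and symmetric memberships, expanding (4) shows that node $i$ is embedded at $u(x_i)$, where

$$
u(x)=\Big(\sqrt{\tfrac{2}{2l+1}}\;(\sqrt\gamma\,x)^{2l+1}\Big)_{l\ge0}
$$

and $\gamma$ is computed from the empirical second moment. The spectral embedding of this graph lies on a line segment, whereas $u$ traces an odd moment curve.

By Vandermonde's determinant, the rank equals the number of distinct nonzero values of $|x_i|$. Pure memberships give rank one, with entries $\pm\ln\frac{k+1+\phi(\lambda)}{k+1-\phi(\lambda)}$. This is the large-$n$ limit of the solution in [1].

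The extra coordinates can be weak. For uniform memberships and the parameters $k=5$, $w=8$, $a=0.6$, $b=0.06$ of [1], we get $\gamma\approx0.023$ and $1/(2\ln R)\approx0.097$.

Symmetry is needed only for these formulas. Consider any Dirichlet mixed-membership model $\kappa(z,z')=z^\top Bz'$ in which $B$ has positive entries and at least two positive eigenvalues. The simplex is connected and some $\lambda_l$ is positive. Hence, by part 2 of Theorem 1, no coordinate collapses in any dimension, even if $B$ is indefinite.

### 4.2 Necessity of the assumptions

*Finite rank.* Let $\alpha_1=1$, take $n\ge3$ equally spaced angles $z_i$, and let $X_{ij}=\beta\cos(z_i-z_j)$ with $\beta>0$ small. Set $A_{ij}=(k-c)e^{X_{ij}}-c$, with $c\in(0,k)$ chosen so that the rows of $A$ average to one. Then $A$ is PSD with positive entries, and every entry of $\nabla f(X)$ equals $c/n^2$. Hence $X^*=X$ has rank two, although the latent space is a circle. The kernel of this model has infinite rank.

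*Assortativity.* If all nontrivial eigenvalues of $\phi(W)$ are nonpositive, then $\nabla f(0)\succeq0$. In that case $X^*=0$, however many node types there are.

## 5 Concluding remarks

Among assortative finite-rank models, the collapse of dimension found in [1] characterizes block structure. In all the others, no fixed dimension contains the optimal embedding.

Two quantitative questions remain open. Lemma 1 is not effective, so Theorem 2 gives no rate at which the scale of the $d$-th coordinate decays with $d$. Theorem 3 relies on exact mirror symmetry, and we do not know whether the order $(\ln n)^s$ persists for asymmetric latent distributions.

## Appendix A

### A.1 Proof of Lemma 1

For a PSD kernel $K_1$, let $\mathcal H(K_1)$ be its complex reproducing kernel Hilbert space. We use the following facts from [17]. If $K_1\preceq K_2$, then $\mathcal H(K_1)\subset\mathcal H(K_2)$. The space of a sum of kernels is the sum of their spaces, and restricting a kernel restricts its space. If $g_i\in\mathcal H(K_i)$, then $g_1g_2\in\mathcal H(K_1K_2)$.

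We also use three facts from [18].

- The common zero set of any family of entire functions is analytic, and its irreducible components form a locally finite family.
- A holomorphic function on an irreducible analytic set vanishes identically or has a nowhere dense zero set.
- Such a function is constant if its modulus has a local maximum.

Let $L(x,y):=1+e^{x\cdot\bar y}$ on $\mathbb C^d$, and $\mathcal F:=\mathcal H(L)$. This is the Fock space with an equivalent norm. It consists of entire functions and contains $p\,L(\cdot,y)$ for every polynomial $p$. Polynomials are dense in it, and $|g(y)|^2\le\|g\|^2L(y,y)$. Therefore

$$
|g(y)|^2=o(L(y,y))\quad\text{as }|y|\to\infty,\qquad g\in\mathcal F.\tag{5}
$$

Suppose that $S$ is infinite. After relabeling coordinates and passing to an infinite subset, its points have distinct first coordinates.

**Step 1: Extending $Q$.** Let $\xi_l=Q(\cdot,t_l)$ be a finite basis of the span $\mathcal Q$ of the columns of $Q$. By symmetry, $Q(s,t)=\sum_{l,l'}C_{ll'}\xi_l(s)\xi_{l'}(t)$ for a real symmetric matrix $(C_{ll'})$. Hence, as kernels on $S$,

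$$
0\preceq\Gamma\preceq\Gamma L=L-Q\preceq L+C\sum_l\xi_l\otimes\xi_l.\tag{6}
$$

The second inequality is Schur's product theorem. It follows that $\mathcal H(\Gamma L)\subset\mathcal F|_S+\mathcal Q$. For every polynomial $p$, we therefore have

$$
p\,\xi_l=p\,L(\cdot,t_l)-\Gamma(\cdot,t_l)\,p\,L(\cdot,t_l)\in\mathcal F|_S+\mathcal Q.
$$

The quotient $(\mathcal F|_S+\mathcal Q)/\mathcal F|_S$ is finite-dimensional. The real polynomials in the first coordinate with zero constant term form an infinite-dimensional space. So there is a nonzero such $p$, and there are $\tilde\xi_l\in\mathcal F$, with $p\,\xi_l=\tilde\xi_l$ on $S$ for all $l$. Delete from $S$ the finitely many zeros of $p$.

**Step 2: Extending $\Gamma$.** Write $\Gamma(s,t)=\langle b(s),b(t)\rangle$ in a complex Hilbert space, so that $|b(s)|<1$. The power series of $L$ gives an entire map $\Phi:\mathbb C^d\to\ell^2$ with

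$$
\langle\Phi(x),\Phi(y)\rangle=p(x)\overline{p(y)}L(x,y)+C\sum_l\tilde\xi_l(x)\overline{\tilde\xi_l(y)}.
$$

By (6), the assignment $\Phi(s)\mapsto p(s)b(s)$, $s\in S$, extends to a linear contraction. Composing it with $\Phi$ gives an entire map $\beta$ with $\beta=pb$ on $S$. Thus

$$
\big[p(x)\overline{p(y)}-\langle\beta(x),\beta(y)\rangle\big]L(x,y)=\sum_{l,l'}C_{ll'}\tilde\xi_l(x)\overline{\tilde\xi_{l'}(y)}\tag{7}
$$

for $x,y\in S$.

Let $V$ be the common zero set of all entire functions that vanish on $S$. Both sides of (7) are entire in $x$ and conjugate-entire in $y$. Extending one variable at a time shows that (7) holds on $V\times V$.

**Step 3: Points at infinity.** Since $S$ is bounded, some irreducible component $V_0$ of $V$ contains infinitely many points of $S$. In particular, $p$ is not constant on $V_0$. Fix $s_0\in S\cap V_0$.

For large integers $j$, let $y_j$ maximize $|p|$ on $V_0\cap\{|y|\le j\}$. Then $|p(y_j)|\ge|p(s_0)|>0$, and $|y_j|=j$ by the maximum principle. Put $b_j:=\beta(y_j)/p(y_j)$. Taking $x=y=y_j$ in (7) and using (5) gives $|b_j|\to1$.

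Pass to a subsequence along which $y_j/j\to e$ and $b_j\to b_\infty$ weakly. Then $|e|=1$, $|b_\infty|\le1$, and

$$
g_j(x):=p(x)-\langle\beta(x),b_j\rangle\ \longrightarrow\ g(x):=p(x)-\langle\beta(x),b_\infty\rangle
$$

for every $x$. The function $g$ is entire, and $g(s_0)\ne0$ because $|b(s_0)|<1$.

**Step 4: The contradiction.** By (7), the restriction of $g_jL(\cdot,y_j)$ to $V_0$ lies in the finite-dimensional span of the $\tilde\xi_l|_{V_0}$. For large $j$ it is nonzero, since $g_j(s_0)\ne0$, $L(y_j,y_j)\neq0$, and $V_0$ is irreducible.

Let $c_j>0$ be its norm in that span, for any fixed norm. Along a subsequence, $g_jL(\cdot,y_j)/c_j$ converges to a nonzero element $h$ of the span. On the dense subset $V_1:=\{x\in V_0:g(x)h(x)\ne0\}$, the ratio $L(x,y_j)/c_j$ thus has a finite nonzero limit. If $x\in V_1$ and $\operatorname{Re}(x\cdot\bar e)>0$, this gives

$$
\operatorname{Re}(x\cdot\bar e)=\lim_j\frac{\ln|L(x,y_j)|}{j}=\lim_j\frac{\ln c_j}{j}.
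$$

So $\operatorname{Re}(x\cdot\bar e)$ takes at most one positive value on $V_1$. By density it is bounded above on $V_0$. But $y_j\in V_0$ and $\operatorname{Re}(y_j\cdot\bar e)\to\infty$, a contradiction. $\square$

### A.2 Proof of Theorem 1

From here on, a hat denotes a quantity computed from the graph with loops $\hat A:=[\kappa(z_i,z_j)]$.

**Lemma 2 (Limits of the counts).** *For graphs that follow the model, $\sum_i\pi_i\delta_{z_i}\to\bar\mu$ and $\big\|[\bar n^+_{ij}-\pi_i\pi_jK(z_i,z_j)]\big\|_\square\to0$.*

*Proof.* Rescale $A$ so that $\rho_n=1$, and let $\epsilon_n:=\|A-\hat A\|_\square=o(n^2)$. The degree vectors differ by at most $\epsilon_n$ in $\ell^1$ and have sums of order $n^2$. Hence $\|\pi-\hat\pi\|_1\to0$.

For $\|y\|_\infty\le1$, the vector

$$
D(W-\hat W)y=(A-\hat A)y+(\hat D-D)\hat Wy
$$

has $\ell^1$ norm at most $2\epsilon_n$. Also, $\|DWy\|_1\le\|Dy\|_1$ and $\|\hat Wy\|_\infty\le\|y\|_\infty$ for all $y$. The identity

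$$
W^v-\hat W^v=\sum_{j=0}^{v-1}W^j(W-\hat W)\hat W^{v-1-j}\tag{8}
$$

therefore gives $\|DW^v-\hat D\hat W^v\|_\square\le(2v+1)\epsilon_n$. Dominated convergence in $v$ yields $\|[\bar n^+_{ij}-\hat n^+_{ij}]\|_\square\to0$.

Weak convergence of measures is uniform over compact families of continuous functions. Hence $n\hat\pi_i-\theta(z_i)/\bar\theta\to0$ uniformly in $i$. For each $v$, induction likewise gives

$$
\hat W^v_{ij}/\hat\pi_j-1-\sum_l\lambda_l^v\psi_l(z_i)\psi_l(z_j)\to0
$$

uniformly in $i,j$. These terms are bounded uniformly in $v$, so we may sum them against $\alpha_v$. $\square$

Define the population loss of an integrable vector-valued map $v$ by

$$
\mathcal L(v):=\iint\Psi\big(z,z',v(z)\cdot v(z')\big)\,d\bar\mu\,d\bar\mu,\qquad
\Psi(z,z',t):=K(z,z')\sigma(t)+k\sigma(-t).
$$

Since $\Psi$ is Lipschitz in $t$, $\mathcal L$ is continuous on $L^1(\bar\mu)$. For continuous $v$, let $X^v:=[v(z_i)\cdot v(z_j)]$. Lemma 2 gives $f(X^v)\to\mathcal L(v)$, because sums of product functions are dense in $C(\Omega^2)$.

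Write $X_n:=U_nU_n^\top$. Set $d':=d+1$ in case (a) and $d':=d$ in case (b), and regard $\mathbb R^d$ as a subspace of $\mathbb R^{d'}$.

**Step 1: Near-optimality.** We claim that

$$
f(X_n)\le f(0),\qquad \limsup_nf(X_n)\le\mathcal L(v)\quad\text{for all }v\in L^1(\bar\mu;\mathbb R^{d'}).\tag{9}
$$

By density it suffices to treat continuous $v$. For global minimizers the claim is then immediate.

In case (a), let $G:=\nabla f(X_n)$. Stationarity gives $GU_n=0$, so $\langle G,X_n\rangle=0$. Let $e$ be a unit eigenvector for $\lambda_{\min}(\Sigma_n)$, and let $y:=U_ne$. For $h\in\mathbb R^n$, the second derivative in the direction $he^\top$ is

$$
2h^\top Gh+\sum_{i,j}H_{ij}(h_iy_j+y_ih_j)^2\ \ge0,
$$

where $H_{ij}$ is the second derivative of the $(i,j)$ summand of $f$.

Since $0\le H_{ij}\le(\bar n^+_{ij}+\bar n^-_{ij})/4$, row $i$ of $H$ sums to at most $(k+1)\pi_i/4$. Therefore

$$
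h^\top Gh\ge-\tfrac{k+1}2\|h\|_\infty^2\,\lambda_{\min}(\Sigma_n).
$$

Apply this to each coordinate of $v$. Convexity gives

$$
f(X_n)\le f(X^v)-\langle G,X^v\rangle\le f(X^v)+\tfrac{k+1}2\,d'\max|v|^2\,\lambda_{\min}(\Sigma_n).
$$

This proves the second part of (9), and $v=0$ gives the first.

**Step 2: The limit is the graph of a function.** We have $\sigma(-t)\ge(t+|t|)/2$ and $\pi^\top X_n\pi\ge0$. Omitting zero vectors,

$$
\frac2kf(X_n)\ge\sum_{i,j}\pi_i\pi_j|u_i\cdot u_j|\ge\Big\|\sum_i\pi_i\frac{u_iu_i^\top}{|u_i|}\Big\|_F^2\ge\frac1d\Big(\sum_i\pi_i|u_i|\Big)^2 .
$$

Since $f(0)=(k+1)\ln2$, the measures $\eta_n$ are tight. Let $\eta$ be a subsequential limit. It has first marginal $\bar\mu$, and $\int|u|\,d\eta<\infty$. Put $\bar u(z):=\mathbb E_\eta[u\mid z]$.

The measures $\sum_{i,j}\bar n^+_{ij}\,\delta_{(z_i,u_i)}\otimes\delta_{(z_j,u_j)}$ have both marginals equal to $\eta_n$, so they are tight too. Testing Lemma 2 on products of bounded continuous functions identifies their limit as $K\cdot(\eta\otimes\eta)$. Jensen's inequality, the nonnegativity of $\Psi$, and (9) now give

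$$
\mathcal L(\bar u)\le\iint\Psi(z,z',u\cdot u')\,d\eta\,d\eta\le\liminf_nf(X_n)\le\mathcal L(v)
$$

for every $v\in L^1(\bar\mu;\mathbb R^{d'})$. So $\bar u$ minimizes $\mathcal L$, and taking $v=\bar u$ forces equality in Jensen's inequality.

Strict convexity yields $u\cdot u'=\bar u(z)\cdot\bar u(z')$ almost surely. Taking conditional expectations in either variable, we deduce $(u-\bar u(z))\cdot(u'-\bar u(z'))=0$ almost surely. A random vector that is almost surely orthogonal to an independent copy vanishes, since each point of its support is orthogonal to itself. Hence $u=\bar u(z)$ almost surely.

**Step 3: Continuity.** Let $\mathcal U$ be the span of the essential range of $\bar u$. For $x\in\mathcal U$, define

$$
V_z(x):=\int\Psi\big(z,z',x\cdot\bar u(z')\big)\,d\bar\mu(z').
$$

This function is continuous in $(z,x)$ and strictly convex in $x$. It is at least $c|x|$, because $K\ge c$ and $\sigma(t)+\sigma(-t)\ge|t|$. Its unique minimizer is therefore continuous in $z$.

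The first variation of $\mathcal L$ gives $\nabla V_z(\bar u(z))=0$ for almost every $z$. We may thus take $\bar u(z)=\arg\min V_z$ for all $z$. This version is continuous and depends on $z$ only through $\psi(z)$.

For global minimizers, Steps 1–3 have not used the vectors $e_n$.

**Step 4: The slack.** In both cases, $\bar u$ takes values in the orthogonal complement of some unit vector $e\in\mathbb R^{d'}$. In case (b), $e$ is any limit point of the $e_n$. For continuous $h:\Omega\to\mathbb R$, the right derivative of $t\mapsto\mathcal L(\bar u+\sqrt t\,he)$ at zero is nonnegative. It equals $k\iint\Gamma(z,z')h(z)h(z')\,d\bar\mu\,d\bar\mu$, where

$$
\Gamma(z,z'):=1-\frac{1+K(z,z')/k}{1+e^{\bar u(z)\cdot\bar u(z')}}.
$$

Since $\Gamma$ is continuous and $\bar\mu$ has full support, $\Gamma$ is a PSD kernel on $\Omega$. Also $\Gamma(z,z)<1$.

Choose one preimage of each point of the compact set $S:=\bar u(\Omega)$. Lemma 1 applies with $Q=1+K/k$, so $S$ is finite.

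**Part 1.** If $\bar u(z)=\bar u(z')$, then

$$
0\le\Gamma(z,z)+\Gamma(z',z')-2\Gamma(z,z')=-\frac{\sum_l\phi(\lambda_l)\big(\psi_l(z)-\psi_l(z')\big)^2}{k\big(1+e^{|\bar u(z)|^2}\big)}.
$$

In an assortative model this forces $\psi(z)=\psi(z')$. Hence $\psi$ takes finitely many values.

**Part 2.** If $\Omega$ is connected, $\bar u$ is constant. Taking $h=\psi_l$ in Step 4 gives $\phi(\lambda_l)\le0$. $\square$

### A.3 Proof of Theorem 2

We first prove two lemmas about expected graphs. Put $F:=n^2f$.

**Lemma 3 (Removing loops).** *Let $\tau_i:=\alpha_1n^2\hat\pi_i\hat W_{ii}\in[c,C]$. For the expected graph, uniformly in $i,j$,*

$$
n^2\bar n^-_{ij}=n^2\hat n^-_{ij}+O(1/n),\qquad n^2\bar n^+_{ij}=n^2\hat n^+_{ij}-\tau_i\mathbf 1(i=j)+O(1/n).
$$

*Proof.* We have $\pi_i=\hat\pi_i(1+O(1/n))$, $W_{ij}=\hat W_{ij}(1+O(1/n))$ for $i\ne j$, and $W_{ii}=0$. This handles the negative counts and the term $v=1$. It also shows that the rows and columns of $W-\hat W$ have $\ell^1$ norm $O(1/n)$.

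The rows of $W-\hat W$ sum to zero. Since $\hat W_{ij}\ge c/n$, right multiplication by $\hat W$ contracts zero-sum row vectors in $\ell^1$ by a factor $1-c$. By (8), the rows of $W^v-\hat W^v$ have $\ell^1$ norm $O(1/n)$, uniformly in $v$. For $v\ge2$, the identity

$$
W^v-\hat W^v=(W^{v-1}-\hat W^{v-1})W+\hat W^{v-1}(W-\hat W)
$$

then shows that all entries are $O(n^{-2})$, uniformly in $v$. $\square$

By (1), it follows that for every $Y$,

$$
\nabla F(Y)=n^2\nabla\hat f(Y)+T+O(1/n)\ \text{ entrywise},\qquad T:=\operatorname{diag}\Big(\frac{\tau_i}{1+e^{Y_{ii}}}\Big).\tag{10}
$$

**Lemma 4 (Approximate certificates bound the rank).** *For the expected graph, let $Y\succeq0$ have bounded entries and let $P$ be an orthogonal projection. Suppose that $\nabla F(Y)=Z+E$, where $Z\succeq c(I-P)$ and $\|E\|_{\max}=o(1)$. Put $\delta:=\|E\|_F^2+\langle Z,Y\rangle$. Then, for large $n$,*

$$
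\operatorname{rank}X^*\le\operatorname{rank}P+C\delta,\qquad \|X^*-Y\|_F\le C(1+\delta).
$$

*Proof.* Let $\Delta:=X^*-Y$, $B:=\nabla F(X^*)-\nabla F(Y)$, and $\Xi:=\sum_{i,j}\min(\Delta_{ij}^2,|\Delta_{ij}|)$.

The coefficients $n^2(\bar n^+_{ij}+\bar n^-_{ij})$ lie in $[c,C]$. The function $-1/(1+e^t)$ is increasing, bounded, and Lipschitz, with derivative bounded away from zero on compact sets. Hence $\langle B,\Delta\rangle\ge c\,\Xi$ and $\|B\|_F^2\le C\,\Xi$.

Optimality of $X^*$ and $\langle Z,X^*\rangle\ge0$ give

$$
0\ge\langle B+Z+E,\Delta\rangle\ge c\,\Xi-\langle Z,Y\rangle-\|E\|_F\sqrt\Xi-\|E\|_{\max}\Xi.
$$

Thus $\Xi\le C\delta$, and $\|\Delta\|_F\le\sqrt\Xi+\Xi\le C(1+\delta)$.

For $y\in\operatorname{range}X^*\cap\ker P$, (2) gives

$$
0=y^\top\nabla F(X^*)y\ge c|y|^2+y^\top(E+B)y.
$$

The dimension of this subspace is therefore at most $\|E+B\|_F^2/c^2\le C\delta$. $\square$

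**Part 1.** The claim about limit laws follows from Steps 1–3 of Appendix A.2, since $\bar u$ depends only on $\psi$.

For the rank, note that the blocks are open and closed and have positive measure. Each therefore contains at least $cn$ nodes. The ratio $\hat n^+_{ij}/(\hat\pi_i\hat\pi_j)$ is at least $c$ and depends only on the blocks of $i$ and $j$.

Let $Y$ minimize $\hat f$ over $\mathbb S^n_+$. Replacing each embedding vector by its $\hat\pi$-weighted block mean does not increase $\hat f$, by the averaging argument of [1]. By uniqueness, $Y$ is block-constant. Its entries are bounded, since $c\|Y\|_{\max}\le\hat f(Y)\le\hat f(0)$.

Let $P$ project onto the span of the block indicators, so that $\|P\|_{\max}=O(1/n)$. With $T$ from (10), take

$$
Z:=n^2\nabla\hat f(Y)+(I-P)T(I-P).
$$

Then $Z\succeq c(I-P)$, $\langle Z,Y\rangle=0$, and $\|E\|_{\max}=O(1/n)$. Lemma 4 gives $\operatorname{rank}X^*\le m+C$.

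**Part 2.** The claims about stationary points and limit laws are the contrapositives of cases (a) and (b) of Theorem 1.

If $\operatorname{rank}X^*\le d-1$ along a subsequence, write $X^*=U_nU_n^\top$ with $d$ columns, one of them zero. These global minimizers satisfy (b), which is impossible. $\square$

### A.4 Proof of Proposition 1

Multiplying the relation $W_{ij}+W_{i'j}=2\pi_j$ on the right by powers of $W$ shows that $M_{i'j}=-M_{ij}$. Since $M_{ij}\ge-1$, we get $|M_{ij}|\le1$.

With $\Pi:=\operatorname{diag}(\pi)$, the symmetric matrix $\Pi^{1/2}M\Pi^{1/2}$ has the eigenvalues of $\phi(W)$, with the trivial eigenvalue replaced by zero. So $M\succeq0$.

Let $X$ be the matrix in (4). The Taylor coefficients of $\operatorname{artanh}$ are nonnegative, so $X\succeq0$ by Schur's product theorem. Since $1/(1+e^{X_{ij}})=(k+1-M_{ij})/(2k+2)$, equation (1) gives

$$
\frac{[\nabla f(X)]_{ij}}{\pi_i\pi_j}=k-\frac{(k+1)^2-M_{ij}^2}{2(k+1)}=\frac{k-1}2+\frac{M_{ij}^2}{2(k+1)}.
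$$

This matrix is PSD. The rows of $\nabla f(X)$ are even under the involution, and the columns of $X$ are odd. Hence $\nabla f(X)X=0$, and (2) holds. $\square$

### A.5 Proof of Theorem 3

Let $\mathcal E_R$ be the open ellipse with foci $\pm1$ and semi-axis sum $R$. We use three classical estimates [20]. For a polynomial $q$ of degree at most $J$, write $\|q\|:=\max_{[-1,1]}|q|$.

- Markov's inequality gives $\|q'\|\le J^2\|q\|$.
- Bernstein's lemma gives $|q|\le R^J\|q\|$ on $\mathcal E_R$.
- A function analytic and bounded by $1$ in $\mathcal E_R$ is within $C_RR^{-J}$, on $[-1,1]$, of a polynomial of degree less than $J$.

**Part 1.** The positions satisfy $x_{n+1-i}=-x_i$ and $\frac1n\sum_i x_i^2=m_2+O(1/n)$. Every interval $I$ contains at least $n\mu(I)-1$ of them. Call a vector even or odd according to its parity under $i\mapsto n+1-i$.

With loops, $\hat\pi$ is uniform and $n^2\hat n^+_{ij}=1+(k+1)\gamma x_ix_j+O(1/n)$. Note that $0<\gamma<1/2$. Let $X^\circ_{ij}:=2\operatorname{artanh}(\gamma x_ix_j)$. By (10) and the computation in Appendix A.4,

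$$
\nabla F(X^\circ)=G^\circ+T+O(1/n)\ \text{ entrywise},\tag{11}
$$

where

$$
G^\circ_{ij}=\tfrac{k-1}2+\tfrac{k+1}2\gamma^2x_i^2x_j^2,\qquad T_{ii}=\tfrac{\alpha_1}2(1+\lambda x_i^2)(1-\gamma x_i^2).
$$

The matrix $G^\circ$ is PSD with even range, and $X^\circ$ has odd range.

**Step 1: Adapted subspaces.** We transplant polynomials by a conformal map. This is a classical device in the theory of widths of analytic functions; see [16] for that theory.

Let $\omega$ map $\mathcal E_R$ conformally onto the unit disc, with $\omega(-1)=0$ and $\omega'(-1)>0$. By symmetry, it is real and increasing on $[-1,1]$.

The ring $\mathcal E_R\setminus[-1,1]$ has modulus $\ln R$. The disc slit along $[0,t]$ has modulus $\frac\pi2\mathcal K(\sqrt{1-t^2})/\mathcal K(t)$, which is strictly decreasing in $t$ [19]. By the definition of $R$, $\omega(1)=\gamma$. Thus $\omega:[-1,1]\to[0,\gamma]$ is a bi-Lipschitz bijection.

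Put $\zeta_i:=\omega^{-1}(\gamma x_i^2)$, and for a function $q$ on $[-1,1]$ let $v(q):=(x_iq(\zeta_i))_i$. Let $P_J$ project onto the vectors $v(q)$ with $q$ a real polynomial of degree less than $J$. For $1\le J=O(\ln n)$ and large $n$, we claim:

- (i) $\operatorname{rank}P_J=J$ and $(P_J)_{ii}\le n^{-1/2}$.
- (ii) $X^\circ\succeq c\,nJ^{-10}R^{-2J}P_J$.
- (iii) $\operatorname{tr}((I-P_J)X^\circ)\le C_{R_1}nR_1^{-2J}$ for every $R_1\in(1,R)$.
- (iv) $\sum_{i,j}(x_i^2-x_j^2)^2(P_J)_{ij}^2\le C$.

*Proof of (i).* By Markov's inequality, $|q|\ge\|q\|/2$ on an interval of length $1/(2J^2)$. Its preimage in $[0,1]$ under the Lipschitz map $x\mapsto\omega^{-1}(\gamma x^2)$ has length at least $cJ^{-2}$. The right half of that preimage contains at least $cnJ^{-2}$ positions, each at least $cJ^{-2}$. Therefore

$$
|v(q)|^2\ge c\,nJ^{-6}\|q\|^2.\tag{12}
$$

This gives the rank, and also $(P_J)_{ii}=\max_{q\ne0}v(q)_i^2/|v(q)|^2\le CJ^6/n$.

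*Proof of (ii).* The series for $\operatorname{artanh}$ reads

$$
X^\circ=2\gamma\sum_{l\ge0}\frac{v(\omega^l)\,v(\omega^l)^\top}{2l+1}.\tag{13}
$$

Write $q\circ\omega^{-1}(t)=\sum_lg_lt^l$, so that $v(q)=\sum_lg_lv(\omega^l)$. Conformal invariance of the Dirichlet integral and the first two classical estimates give

$$
\sum_l(2l+1)g_l^2\le q(-1)^2+C\int_{\mathcal E_R}|q'|^2\le CJ^4R^{2J}\|q\|^2 .
$$

Given $y$, choose $q$ with $v(q)=P_Jy$. By Cauchy–Schwarz, (12), and (13),

$$
|P_Jy|^4=(v(q)\cdot y)^2\le Cn^{-1}J^{10}R^{2J}\,|P_Jy|^2\,y^\top X^\circ y .
$$

*Proof of (iii).* On $\mathcal E_{R_1}$ we have $|\omega|\le t_0$ for some $t_0<1$. The third classical estimate gives $|(I-P_J)v(\omega^l)|^2\le Cn\,t_0^{2l}R_1^{-2J}$. Now sum over $l$ in (13).

*Proof of (iv).* Multiplication by $\zeta$ raises degrees by one. So $(I-P_J)\operatorname{diag}(\zeta)P_J$ has rank at most one and norm at most one. Consequently $\sum_{i,j}(\zeta_i-\zeta_j)^2(P_J)_{ij}^2\le2$. Finally, $|x_i^2-x_j^2|\le C|\zeta_i-\zeta_j|$.

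**Step 2: An approximate solution.** Fix $\epsilon\in(0,1)$. Put $J_\pm:=\lceil(1\pm\epsilon)\ln n/(2\ln R)\rceil$ and $P_\pm:=P_{J_\pm}$. By (ii), and by (iii) with $R_1$ close to $R$,

$$
X^\circ\succeq n^{\epsilon/2}P_-,\qquad \operatorname{tr}((I-P_+)X^\circ)\le1\tag{14}
$$

for large $n$. The constants below do not depend on $\epsilon$ once $n$ is large.

Let

$$
h_{ij}:=\tfrac{k+1}4(1-\gamma^2x_i^2x_j^2),\qquad \Theta:=\operatorname{diag}(T_{ii}/h_{ii}),\qquad \Lambda:=\operatorname{diag}(x_i).
$$

Define

$$
Y:=X^\circ-P_-\Theta P_-\ \succeq\ (n^{\epsilon/2}-C)P_-\ \succeq\ 0.\tag{15}
$$

By (i), $\|Y-X^\circ\|_{\max}\le Cn^{-1/2}$.

Write $M\approx M'$ if $\|M-M'\|_F\le C$ and $\|M-M'\|_{\max}=o(1)$. This relation is preserved under entrywise multiplication by a matrix with bounded entries. The entries of $T$, $T^{1/2}$, $\Theta$, and $h$ are Lipschitz functions of the squared positions. Hence (i) and (iv) give, for $P=P_\pm$,

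$$
P\Theta P\approx\Theta P,\qquad [h_{ij}(\Theta P)_{ij}]\approx T^{1/2}PT^{1/2}\approx TP\approx PT\approx PTP.\tag{16}
$$

For $i\ne j$, the second derivative of the $(i,j)$ summand of $F$ at $X^\circ_{ij}$ is $(1+\gamma x_ix_j)h_{ij}+O(1/n)$. For $i=j$ the error is $O(1)$, which perturbs only $n$ entries of $\nabla F(Y)$, each by $O(n^{-1/2})$. The Taylor remainder is $O(1/n)$ entrywise. Thus (11) and (16) yield

$$
\nabla F(Y)\approx G^\circ+T^{1/2}\big(I-P_--\gamma\Lambda P_-\Lambda\big)T^{1/2}.\tag{17}
$$

**Step 3: The certificate.** Let

$$
Z:=G^\circ+(I-P_+)T(I-P_+)-\gamma\,T^{1/2}\Lambda P_-\Lambda T^{1/2}.
$$

The projections $P_\pm$ have odd range, $T$ preserves parity, and $\Lambda$ reverses it. So $Z$ preserves parity.

On odd vectors, $Z$ equals $(I-P_+)T(I-P_+)$. On even vectors, $Z\succeq(1-\gamma)T$. Hence $Z\succeq c(I-P_+)$. Since $Y$ has odd range and $(I-P_+)P_-=0$, (14) gives $\langle Z,Y\rangle\le C$.

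By (16) and (17),

$$
E:=\nabla F(Y)-Z\approx T^{1/2}(P_+-P_-)T^{1/2}.
$$

So $\|E\|_{\max}=o(1)$ and $\|E\|_F^2\le C(1+\epsilon\ln n)$. Lemma 4 now gives

$$
\operatorname{rank}X^*\le J_++C(1+\epsilon\ln n),\qquad \|X^*-Y\|_F\le C\ln n .
$$

By the second bound and (15), $X^*$ is positive definite on the range of $P_-$. Therefore $\operatorname{rank}X^*\ge J_-$. Letting $n\to\infty$ and then $\epsilon\to0$ proves the rank formula. The Frobenius estimate follows from $\|Y-X^\circ\|_F\le C\sqrt{J_-}$.

**Part 2.** Proposition 1 applies to the graph with loops. Its solution is $X^\circ_{ij}=2\operatorname{artanh}(\gamma_n\,x_i\cdot x_j)$, where $c\le\gamma_n\le1/(2s)$. Thus

$$
X^\circ=\sum_{|\beta|\text{ odd}}c_\beta v_\beta v_\beta^\top,\qquad v_\beta:=(x_i^\beta)_i,\qquad c_\beta\ge C^{-|\beta|},
$$

where $\beta$ runs over multi-indices.

For $J=O(\ln n)$, let $P_J$ now project onto the evaluations of odd polynomials $q$ of total degree at most $J$, and let $\|q\|$ be the maximum of $|q|$ over the cube. By Markov's inequality in each variable, $|q|\ge\|q\|/2$ on a subcube of side $cJ^{-2}$. Hence

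$$
\sum_iq(x_i)^2\ge c\,nJ^{-2s}\|q\|^2 .
$$

It follows that $\operatorname{rank}P_J=\Theta(J^s)$ and $(P_J)_{ii}\le n^{-1/2}$.

Bernstein's lemma in each variable and Parseval's identity on the torus bound the sum of the squared coefficients of $q$ by $C^J\|q\|^2$. The argument for (ii) then gives $X^\circ\succeq nC^{-J}P_J$. Truncating the series for $\operatorname{artanh}$ gives $\operatorname{tr}((I-P_J)X^\circ)\le Cn2^{-J}$.

Apply Lemma 4 with $Y=X^\circ$, $P=P_{\lceil\log_2n\rceil}$, and

$$
Z=n^2\nabla\hat f(X^\circ)+(I-P)T(I-P),
$$

with $T$ from (10). Then $\|E\|_{\max}=o(1)$ and $\delta=O((\ln n)^s)$. So both $\operatorname{rank}X^*$ and $\|X^*-X^\circ\|_F$ are $O((\ln n)^s)$.

Finally, for $J=\lfloor c\ln n\rfloor$ with $c$ small, $X^\circ\succeq\sqrt n\,P_J$. Therefore $X^*$ is positive definite on the range of $P_J$, whose dimension is of order $(\ln n)^s$. $\square$

## References

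[1] C. Lin, D. Sussman, and P. Ishwar, "Ergodic limits, relaxations, and geometric properties of random walk node embeddings," arXiv:2109.04526, 2021.

[2] B. Perozzi, R. Al-Rfou, and S. Skiena, "DeepWalk: Online learning of social representations," in *Proc. KDD*, 2014.

[3] A. Grover and J. Leskovec, "node2vec: Scalable feature learning for networks," in *Proc. KDD*, 2016.

[4] W. Ding, C. Lin, and P. Ishwar, "Node embedding via word embedding for network community discovery," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 3, 2017.

[5] O. Levy and Y. Goldberg, "Neural word embedding as implicit matrix factorization," in *Proc. NeurIPS*, 2014.

[6] J. Qiu, Y. Dong, H. Ma, J. Li, K. Wang, and J. Tang, "Network embedding as matrix factorization: Unifying DeepWalk, LINE, PTE, and node2vec," in *Proc. WSDM*, 2018.

[7] A. Davison and M. Austern, "Asymptotics of network embeddings learned via subsampling," *J. Mach. Learn. Res.*, vol. 24, no. 138, 2023.

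[8] A. Davison, "Asymptotics of $\ell_2$ regularized network embeddings," in *Proc. NeurIPS*, 2022.

[9] A. Davison, S. C. Morgan, and O. G. Ward, "Community detection guarantees using embeddings learned by node2vec," arXiv:2310.17712, 2023.

[10] G. Chuang and A. Chaintreau, "Information loss and disparate effects in network embeddings," arXiv:2509.12396, 2025.

[11] A. Athreya et al., "Statistical inference on random dot product graphs: A survey," *J. Mach. Learn. Res.*, vol. 18, 2018.

[12] E. M. Airoldi, D. M. Blei, S. E. Fienberg, and E. P. Xing, "Mixed membership stochastic blockmodels," *J. Mach. Learn. Res.*, vol. 9, 2008.

[13] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, "Low-rank optimization on the cone of positive semidefinite matrices," *SIAM J. Optim.*, vol. 20, 2010.

[14] E. Calabi, "Isometric imbedding of complex manifolds," *Ann. of Math.*, vol. 58, 1953.

[15] A. Aleman, M. Hartz, J. E. McCarthy, and S. Richter, "Factorizations induced by complete Nevanlinna–Pick factors," arXiv:1708.05593, 2017.

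[16] H. Widom, "Rational approximation and $n$-dimensional diameter," *J. Approx. Theory*, vol. 5, 1972.

[17] N. Aronszajn, "Theory of reproducing kernels," *Trans. Amer. Math. Soc.*, vol. 68, 1950.

[18] E. M. Chirka, *Complex Analytic Sets*. Kluwer, 1989.

[19] O. Lehto and K. I. Virtanen, *Quasiconformal Mappings in the Plane*, 2nd ed. Springer, 1973.

[20] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.
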